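# Sign Adjoints and the Hybrid Steepest Descent Method for the Split Fixed Point Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the hybrid steepest descent method for the split fixed point problem with a bounded linear operator $A:E_1\to E_2$. We call a bounded linear operator $A^\sharp:E_2\to E_1$ a sign adjoint of $A$ if $\langle A^\sharp y,J_1x\rangle$ and $\langle y,J_2Ax\rangle$ always have the same sign. When $A^\sharp$ exists, we obtain strongly convergent implicit and explicit algorithms for strictly pseudo-contractive mappings in 2-uniformly smooth spaces, without uniform convexity or Opial's condition. Conversely, if the spaces are also uniformly convex and $A$ has rank at least three, a scheme of this shape can converge for all such data only if $A^\sharp$ exists, even when arbitrary nonlinear corrections are allowed. Between $L^p$ spaces, $1<p<\infty$, the algorithms converge for nonexpansive mappings whenever $A$ preserves disjointness. For $p\ne2$ and every other operator of rank at least three, the underlying variational inequality has no solution for some nonexpansive data. These results correct and sharpen the main theorems of Abkar and Shahrosvand (2021).

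**MSC:** 47H09; 47H10; 47J25; 46B20

**Keywords:** split fixed point problem; hybrid steepest descent method; strictly pseudo-contractive mapping; sign adjoint; disjointness preserving operator

## 1. Introduction

Consider real Banach spaces $E_1,E_2$, a nonzero bounded linear operator $A:E_1\to E_2$, and mappings $T:E_1\to E_1$ and $S:E_2\to E_2$. The split fixed point problem (SFPP) asks for an element of

$$\Omega=\{x\in Fix(T): Ax\in Fix(S)\}. \tag{1.1}$$

It contains the split feasibility problem of Censor and Elfving [1]. In Hilbert spaces it was treated by Censor and Segal [2] and Moudafi [3] through the Landweber-type operator $I-\gamma A^*(I-S)A$; see also Cegielski [4]. Yamada's hybrid steepest descent method [5] selects the fixed point that solves a given variational inequality, and Jung [6] applied it to split feasibility.

In Banach spaces, the methods of Schöpfer, Schuster and Louis [7] and Takahashi [8] rely on projections or demimetric mappings, whose values determine half-spaces containing the solutions. Mappings that are nonexpansive or strictly pseudo-contractive for a non-Hilbert norm need not be of this kind. Orouji and Soori [9] allow nonexpansive mappings on the domain, under Opial's condition and an assumption on the generated iterates. Tang et al. [10] replace $A^*$ by $J_1^{-1}A^*J_2$, where $J_i$ is the duality mapping of $E_i$. They assume Opial's condition and a bound on the smoothness constant, whose restrictiveness was pointed out by Chidume [11].

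The closest work is that of Abkar and Shahrosvand [12]. For strictly pseudo-contractive $T$ and $S$ in uniformly convex and 2-uniformly smooth spaces, they consider

$$x_t=T_\alpha\,[I-\gamma J_1^{-1}A^*J_2(I-S)A]\,T_\alpha\,[t\sigma Vx_t+(I-t\mu F)x_t], \tag{1.2}$$

where $T_\alpha=(1-\alpha)I+\alpha T$. Their Theorems 3.1 and 3.5 assert that, for every $A$, this net and its explicit counterpart converge to the solution of a variational inequality over $\Omega$. The proofs use the identity $A^*J_2Ax=\|A\|^2J_1x$. Pairing it with $x$ shows that it holds only for multiples of isometries. Example 3.9 below shows that both theorems fail for a diagonal $2\times2$ matrix. This leads to the following question.

**Question:** For which operators $A$ does the hybrid steepest descent method solve the SFPP outside Hilbert spaces, and what must take the place of $A^*$?

Our answer uses the sign adjoint $A^\sharp$ of Definition 2.6 and has three parts.

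1. With $A^\sharp$ in place of $J_1^{-1}A^*J_2$, both algorithms converge strongly for strictly pseudo-contractive mappings in 2-uniformly smooth spaces. They also converge for nonexpansive mappings in $L^p$, $1<p<\infty$, if $A$ preserves disjointness (Theorems 3.1 and 3.3).
2. In the spaces of [12], if $A$ has rank at least three, no replacement works for all data unless $A^\sharp$ exists. Any successful replacement is a positive multiple of $A^\sharp y$ at each residual $y$ with $A^\sharp y\neq0$ (Theorem 3.5 and Corollary 3.6).
3. Between $L^p$ spaces with $p\neq2$, an operator of rank at least three has a sign adjoint exactly when it preserves disjointness. Otherwise the variational inequality is unsolvable for some nonexpansive $S$, so no algorithm can solve it (Theorem 3.7).

The new ingredients are the estimates for $I-\gamma A^\sharp(I-S)A$ and the two converse theorems. The final passage to the limit uses classical results.

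## 2. Preliminaries

All spaces are real. The normalized duality mapping $J$ of a smooth Banach space $E$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is norm-to-weak* continuous and satisfies $J(sx)=sJx$ for $s\in\mathbb R$. If $E$ is also strictly convex, then $J$ is injective, and $s\mapsto\langle y,J(x+sy)\rangle$ is strictly increasing for $y\ne0$. If $E$ is smooth and uniformly convex, then $J$ is bijective and $J^{-1}$ is norm continuous.

The modulus of smoothness is

$$\rho_E(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\}.$$

The space is uniformly smooth if $\rho_E(t)=o(t)$ as $t\to0$, and 2-uniformly smooth if $\rho_E(t)\le ct^2$ for some $c$. In the latter case $J$ is Lipschitzian [13], and we write $\kappa_i$ for a Lipschitz constant of $J_i$.

**Definition 2.1.** Let $E$ be smooth and let $B,T:E\to E$.

1. $B$ is *accretive* if $\langle Bx-By,J(x-y)\rangle\ge0$ for all $x,y$. It is *$\eta$-strongly accretive*, $\eta>0$, if this quantity is at least $\eta\|x-y\|^2$. The latter property is called strong monotonicity in [12].
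2. $T$ is *pseudo-contractive* if $I-T$ is accretive. It is *$\lambda$-strictly pseudo-contractive*, $\lambda>0$, if for all $x,y$,
$$\langle (I-T)x-(I-T)y,J(x-y)\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2.$$
3. $T$ is *averaged* if $T=(1-a)I+aN$ with $a\in(0,1)$ and $N$ nonexpansive.

Compositions of averaged mappings are averaged in any normed space. Indeed, if $R_i=(1-a_i)I+a_iN_i$, then

$$R_1R_2=(1-a_1)(1-a_2)I+(1-a_1)a_2N_2+a_1N_1R_2.$$

We need four known results.

**Lemma 2.2** ([14])**.** *If $B:E\to E$ is continuous and accretive, then $(I+B)^{-1}$ is defined on all of $E$, is nonexpansive, and has fixed point set $B^{-1}(0)$.*

**Lemma 2.3** ([15] for (i), [16, 17] for (ii))**.** *Let $E$ be uniformly smooth and let $W:E\to E$ be averaged with $Fix(W)\ne\emptyset$. There is a nonexpansive retraction $Q:E\to Fix(W)$ such that*

$$\langle u-Qu,J(x-Qu)\rangle\le0\qquad(u\in E,\ x\in Fix(W)),$$

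*and the following hold for every $u\in E$.*

*(i) The solution of $v_a=au+(1-a)Wv_a$ converges strongly to $Qu$ as $a\to0^+$.*

*(ii) If $a_n\in(0,1)$, $a_n\to0$ and $\sum a_n=\infty$, then every sequence with $v_{n+1}=a_nu+(1-a_n)Wv_n$ converges strongly to $Qu$.*

**Lemma 2.4** ([18])**.** *Suppose $0\le e_{n+1}\le(1-b_n)e_n+b_n\delta_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\delta_n\to0$. Then $e_n\to0$.*

**Lemma 2.5** ([19])**.** *Let $X,Y$ be real vector spaces. Suppose $\Psi:X\to Y$ satisfies*

$$\Psi(s\phi)=s\Psi\phi,\qquad \Psi(\phi_1+\phi_2)\in\operatorname{span}\{\Psi\phi_1,\Psi\phi_2\}$$

*for all $s,\phi,\phi_1,\phi_2$, and that $\dim\operatorname{span}\Psi(X)\ge3$. Then there is a linear map $L:X\to Y$ with $\mathbb RL\phi=\mathbb R\Psi\phi$ for all $\phi$.*

This is the fundamental theorem of projective geometry. The hypotheses say that $\Psi$ induces a non-degenerate morphism of projective spaces with kernel $\Psi^{-1}(0)$. Such a morphism is induced by a semilinear map, and semilinear maps between real vector spaces are linear.

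**Definition 2.6.** Let $E_1,E_2$ be smooth. A bounded linear operator $A^\sharp:E_2\to E_1$ is a *sign adjoint* of $A$ if

$$\operatorname{sgn}\langle A^\sharp y,J_1x\rangle=\operatorname{sgn}\langle y,J_2Ax\rangle\qquad(x\in E_1,\ y\in E_2), \tag{2.1}$$

where $\operatorname{sgn}0=0$.

In Hilbert spaces one can take $A^\sharp=A^*$. If $A$ is an isometry with a linear left inverse $P$ of norm one, then $P^*J_1=J_2A$, so $P$ is a sign adjoint. Operators with sign adjoints are closed under composition. Related notions are Stampfli's adjoint abelian operators [20] and the adjointable maps of Paseka and Vetterlein [21].

An operator $A:L^p(\nu_1)\to L^p(\nu_2)$ *preserves disjointness* if $x\cdot x'=0$ implies $Ax\cdot Ax'=0$. These are also called Lamperti operators; see Kan [22]. They include restrictions, multiplication operators and bounded weighted compositions. For $1<p<\infty$, put $q=p/(p-1)$ and $j(s)=|s|^{p-1}\operatorname{sgn}s$. Applied pointwise, $j$ is a homeomorphism from $L^p$ onto $L^q$, and $Jx=\|x\|^{2-p}j(x)$ for $x\neq0$.

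**Lemma 2.7.** *Let $1<p<\infty$ and let $A:L^p(\nu_1)\to L^p(\nu_2)$ preserve disjointness. Then $A$ has a sign adjoint satisfying*

$$\langle A^\sharp y,j(x)\rangle=\langle y,j(Ax)\rangle. \tag{2.2}$$

*Moreover, if $0<\gamma\le\|A\|^{-p}$, then for all $h\in L^p(\nu_1)$ and $w\in L^p(\nu_2)$,*

$$\|h-\gamma A^\sharp(Ah-w)\|^p\le\|h\|^p-\gamma\|Ah\|^p+\gamma\|w\|^p. \tag{2.3}$$

*Proof.* The map $L=j\circ A\circ j^{-1}:L^q(\nu_1)\to L^q(\nu_2)$ is continuous. Let $D_1,\dots,D_n$ be disjoint sets of finite measure. The functions $A1_{D_i}$ are disjoint and $j$ is multiplicative, so

$$L\Big(\sum_i c_i1_{D_i}\Big)=\sum_i c_i\,j(A1_{D_i}).$$

Thus $L$ is linear on the simple functions in $L^q$, and hence everywhere. The operator $A^\sharp=L^*$ satisfies (2.2), which implies (2.1).

Put $N(h)=(\|h\|^p-\gamma\|Ah\|^p)^{1/p}$. The numbers $r_i=\nu_1(D_i)-\gamma\|A1_{D_i}\|^p$ are nonnegative. For $h=\sum h_i1_{D_i}$ and $g=\sum g_i1_{D_i}$, we have $N(h)^p=\sum r_i|h_i|^p$, and Hölder's inequality gives

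$$\langle h,j(g)\rangle-\gamma\langle Ah,j(Ag)\rangle=\sum_i r_ih_i\,j(g_i)\le N(h)N(g)^{p-1}.$$

By density, the inequality between the outer terms holds for all $h,g$. By (2.2) and a second application of Hölder's inequality,

$$\begin{aligned}\langle h-\gamma A^\sharp(Ah-w),j(g)\rangle&\le N(h)N(g)^{p-1}+\gamma\|w\|\|Ag\|^{p-1}\\&\le\big(N(h)^p+\gamma\|w\|^p\big)^{1/p}\|g\|^{p-1}.\end{aligned}$$

Taking $g=h-\gamma A^\sharp(Ah-w)$ proves (2.3). ∎

We work under either of the following hypotheses.

**(H1)** $E_1,E_2$ are 2-uniformly smooth, $A$ has a sign adjoint $A^\sharp$, $T$ is $\xi$-strictly pseudo-contractive, $S$ is $\beta$-strictly pseudo-contractive, and

$$0<\alpha<\frac{\xi}{\kappa_1},\qquad 0<\gamma<\gamma_0:=\frac{\beta}{\kappa_2\|A\|\|A^\sharp\|}.$$

**(H2)** $E_i=L^p(\nu_i)$ with $1<p<\infty$, $A$ preserves disjointness, $A^\sharp$ is given by (2.2), $T$ and $S$ are nonexpansive, and

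$$0<\alpha<1,\qquad 0<\gamma<\gamma_0:=\|A\|^{-p}.$$

**Lemma 2.8.** *Assume (H1) or (H2), and let $\Omega\ne\emptyset$. Put $U=I-\gamma A^\sharp(I-S)A$. Then $W=T_\alpha UT_\alpha$ is averaged and $Fix(W)=\Omega$.*

*Proof.* Fix $z\in\Omega$. We show that $T_\alpha$ and $U$ are averaged and that

$$\begin{aligned}\|T_\alpha x-z\|&<\|x-z\|&&\text{if }x\notin Fix(T),\\ \|Ux-z\|&<\|x-z\|&&\text{if }Ax\notin Fix(S).\end{aligned} \tag{2.4}$$

Write $U=(1-\theta)I+\theta U_0$, where $\theta=\gamma/\gamma_0$ and $U_0=I-\gamma_0A^\sharp(I-S)A$.

Assume (H1). For $x,x'\in E_1$, set

$$h=x-x',\qquad d=(I-S)Ax-(I-S)Ax',\qquad g(s)=\tfrac12\|h-sA^\sharp d\|^2.$$

If $d=0$, then $g$ is constant. If $d\ne0$ and $0\le s<\gamma_0$, then

$$\langle d,J_2A(h-sA^\sharp d)\rangle\ge\big(\beta-s\kappa_2\|A\|\|A^\sharp\|\big)\|d\|^2>0.$$

By (2.1), $g'(s)=-\langle A^\sharp d,J_1(h-sA^\sharp d)\rangle<0$. Hence $U_0$ is nonexpansive and $U$ is averaged. Taking $x'=z$ gives the second line of (2.4). The same argument, with $A=A^\sharp=I$ and $T$ in place of $S$, proves the assertions about $T_\alpha$.

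Assume (H2). The assertions about $T_\alpha$ follow from its definition and strict convexity. Inequality (2.3), with step $\gamma_0$, $h=x-x'$ and $w=SAx-SAx'$, shows that $U_0$ is nonexpansive. Also $U=I-\gamma_0A^\sharp(I-S_\theta)A$. If $Ax\notin Fix(S)$, strict convexity gives $\|S_\theta Ax-Az\|<\|Ax-Az\|$. Applying (2.3) with step $\gamma_0$, $h=x-z$ and $w=S_\theta Ax-Az$ completes the proof of (2.4).

In both cases $W$ is averaged and fixes every point of $\Omega$. If $Wx=x$, then

$$\|x-z\|\le\|UT_\alpha x-z\|\le\|T_\alpha x-z\|\le\|x-z\|.$$

By (2.4), first $Tx=x$ and then $SAx=Ax$. ∎

The last lemma supplies test mappings for the converse.

**Lemma 2.9.** *Let $E$ be smooth, let $\lambda,r>0$, and let $z,a,b\in E$ satisfy $\langle b,Ja\rangle>0$. There are $\theta,\varepsilon_0,R_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $R\ge R_0$, there is a nonexpansive, $\lambda$-strictly pseudo-contractive $T:E\to E$ such that*

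$$Fix(T)=\{z-Ra\},\qquad (I-T)x=\varepsilon(x-z+R\theta b)\quad\text{if }\|x-z\|\le r.$$

*Proof.* Since $\langle b,Ja\rangle>0$, we can choose $\theta,\rho>0$ with $\|a-\theta b\|<\rho<\|a\|$. Put $z_0=z-Ra$ and

$$Cx=z_0+\min\{\|x-z_0\|/\rho,\ R\}\,(a-\theta b).$$

This is a contraction with constant $c=\|a-\theta b\|/\rho<1$ and fixed point $z_0$. If $R\ge R_0:=r/(\|a\|-\rho)$ and $\|x-z\|\le r$, then $\|x-z_0\|\ge R\rho$, so $Cx=z-R\theta b$.

Let $T=(1-\varepsilon)I+\varepsilon C$. For $h=x-x'$ and $d=(I-T)x-(I-T)x'$, we have $\|d\|\le2\varepsilon\|h\|$ and

$$\langle d,Jh\rangle\ge\varepsilon(1-c)\|h\|^2\ge\frac{1-c}{4\varepsilon}\|d\|^2.$$

Thus $\varepsilon_0=\min\{1,(1-c)/(4\lambda)\}$ works. ∎

## 3. The Main Result

We first treat the implicit algorithm.

**Theorem 3.1.** *Assume (H1) or (H2), and let $\Omega\neq\emptyset$. Let $V:E_1\to E_1$ be $l$-Lipschitzian, let $F:E_1\to E_1$ be $k$-Lipschitzian and $\eta$-strongly accretive, and let $\mu>0$ and $\sigma\ge0$ satisfy $\sigma l<\mu\eta$. Then the variational inequality*

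$$x^*\in\Omega,\qquad\langle\mu Fx^*-\sigma Vx^*,J_1(x-x^*)\rangle\ge0\quad\forall x\in\Omega \tag{3.1}$$

*has a unique solution. For all sufficiently small $t>0$, the equation*

$$x_t=T_\alpha\,[I-\gamma A^\sharp(I-S)A]\,T_\alpha\,[t\sigma Vx_t+(I-t\mu F)x_t] \tag{3.2}$$

*has a unique solution, and $x_t\to x^*$ strongly as $t\to0^+$.*

*Proof.* Let $W$ be as in Lemma 2.8. We compare (3.2) with a path having a constant anchor, as in Suzuki [23].

**Step 1.** We construct a contraction. The mapping $G=\mu F-\sigma V$ is Lipschitzian with constant $M=\mu k+\sigma l$, and strongly accretive with constant $\delta=\mu\eta-\sigma l$. For $h=x-x'$, $d=Gx-Gx'$ and $s>0$,

$$\|h+sd\|\ge(1+s\delta)\|h\|,\qquad \|h+sd\|+\|h-sd\|\le2\big(1+\rho_{E_1}(sM)\big)\|h\|.$$

Hence $\|h-sd\|\le(1-s\delta+2\rho_{E_1}(sM))\|h\|$. By uniform smoothness, there is $t_0>0$ such that $f=I-t_0G$ is a contraction, with some constant $c<1$.

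**Step 2.** We solve (3.1). Let $Q:E_1\to\Omega$ be the retraction of Lemma 2.3. Let $x^*$ be the fixed point of the contraction $Qf$, and put $u=f(x^*)$. Since $Qu=x^*$ and $u-x^*=-t_0Gx^*$, the point $x^*$ solves (3.1). If $x'$ is another solution, adding the two inequalities gives $\delta\|x^*-x'\|^2\le0$.

**Step 3.** We prove convergence. Let $0<t<t_0$ and $a=t/t_0$. Then $I-tG=af+(1-a)I$ is a contraction, so (3.2) has a unique solution. Put $z_t=af(x_t)+(1-a)x_t$, so that $x_t=Wz_t$. With $v_a$ as in Lemma 2.3(i),

$$\|z_t-v_a\|\le ac\|x_t-x^*\|+(1-a)\|z_t-v_a\|.$$

Thus $\|z_t-v_a\|\le c\|x_t-x^*\|$, and

$$\|x_t-x^*\|\le\|z_t-x^*\|\le c\|x_t-x^*\|+\|v_a-x^*\|.$$

Since $v_a\to x^*$, the theorem follows. ∎

**Remark 3.2.** In [12] it is assumed that $\mu<2\eta/k^2$ and $\sigma l<\tau=1-\sqrt{1-\mu(2\eta-\mu k^2)}$. Since $\eta\le k$, we have $\tau\le\mu\eta$, so our condition on these parameters is weaker. The variational inequality is printed in [12] with the opposite sign; (3.1) is the orientation corresponding to descent.

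The bound on $\gamma$ in (H2) is optimal for averagedness of $U$, as $A=I$ and $S=-I$ show. We do not claim that the bounds in (H1) are optimal. Hypothesis (H2) also covers finitely many constraints $A_ix\in Fix(S_i)$, because $x\mapsto(A_1x,\dots,A_Nx)$ preserves disjointness whenever each $A_i$ does.

We next treat the explicit algorithm.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, let $\{\beta_n\}\subset(0,1]$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. For every $x_1\in E_1$, the sequence*

$$x_{n+1}=T_\alpha\,[I-\gamma A^\sharp(I-S)A]\,T_\alpha\,[\beta_n\sigma Vx_n+(I-\beta_n\mu F)x_n] \tag{3.3}$$

*converges strongly to the solution of (3.1).*

*Proof.* We keep the preceding notation. After discarding finitely many terms, $a_n=\beta_n/t_0$ lies in $(0,1)$. Put $z_n=a_nf(x_n)+(1-a_n)x_n$, so that $x_{n+1}=Wz_n$. Define

$$v_1=z_1,\qquad v_{n+1}=a_{n+1}u+(1-a_{n+1})Wv_n.$$

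By Lemma 2.3(ii), $v_n\to x^*$. For $e_n=\|z_n-v_n\|$,

$$\begin{aligned}e_{n+1}&\le a_{n+1}c\|z_n-x^*\|+(1-a_{n+1})e_n\\&\le\big(1-(1-c)a_{n+1}\big)e_n+ca_{n+1}\|v_n-x^*\|.\end{aligned}$$

Lemma 2.4 gives $e_n\to0$. Hence $z_n\to x^*$ and $x_{n+1}=Wz_n\to x^*$. ∎

At the price of using resolvents, strictness and 2-uniform smoothness can both be dropped.

**Theorem 3.4.** *Let $E_1$ be uniformly smooth, let $E_2$ be smooth, and let both be strictly convex. Suppose $A$ has a sign adjoint, $T$ and $S$ are continuous and pseudo-contractive, and $\Omega\ne\emptyset$. Put*

$$\hat T=(2I-T)^{-1},\qquad\hat S=(2I-S)^{-1},\qquad\hat U=\big(I+A^\sharp(I-\hat S)A\big)^{-1}.$$

*For $F,V,\mu,\sigma,\beta_n$ as above, the conclusions of Theorems 3.1 and 3.3 hold with $W=\frac13(I+\hat T+\hat U)$ in place of $T_\alpha UT_\alpha$.*

*Proof.* By Lemma 2.2, $\hat T$ and $\hat S$ are nonexpansive and have the same fixed points as $T$ and $S$, respectively. By (2.1), the continuous mapping $B=A^\sharp(I-\hat S)A$ is accretive. Hence $\hat U$ is well defined and nonexpansive, and $W$ is averaged and fixes every point of $\Omega$.

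Let $Wx=x$ and $z\in\Omega$. Then $x-z$ is the midpoint of $\hat Tx-z$ and $\hat Ux-z$, both of norm at most $\|x-z\|$. Strict convexity gives $Tx=x$ and $Bx=0$. By (2.1), $\langle Ax-\hat SAx,J_2(Ax-Az)\rangle=0$, that is,

$$\langle\hat SAx-Az,J_2(Ax-Az)\rangle=\|Ax-Az\|^2.$$

Since $\|\hat SAx-Az\|\le\|Ax-Az\|$, strict convexity of $E_2$ gives $\hat SAx=Ax$. Thus $Fix(W)=\Omega$.

The proofs of Theorems 3.1 and 3.3 used (H1) or (H2) only to ensure that $E_1$ is uniformly smooth and that $W$ is averaged with fixed point set $\Omega$. They therefore apply unchanged. ∎

We now show that the sign adjoint is forced. For an arbitrary mapping $K:E_1\times E_2\to E_1$, put

$$U_Kx=x-K\big(x,(I-S)Ax\big).$$

Neither linearity nor continuity of $K$ is assumed. This covers the correction in (1.2), as well as step sizes depending on the current point and residual. The use of Lemma 2.5 below follows its use for orthogonality preserving maps in [24]; see also [21].

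**Theorem 3.5.** *Let $E_1$ be smooth and uniformly convex, let $E_2$ be smooth and strictly convex, and let $A$ have rank at least three. Fix $\alpha,\xi,\beta>0$ and $K$. Suppose that*

$$Fix(T_\alpha U_KT_\alpha)\subseteq\Omega \tag{3.4}$$

*whenever $T$ is nonexpansive and $\xi$-strictly pseudo-contractive, $S$ is nonexpansive and $\beta$-strictly pseudo-contractive, and $\Omega\ne\emptyset$. Then $A$ has a sign adjoint $A^\sharp$. Moreover, $K(z,y)$ is a positive multiple of $A^\sharp y$ for all $z,y$ with $A^\sharp y\ne0$.*

*Proof.* Put $\Psi=J_2AJ_1^{-1}:E_1^*\to E_2^*$. This map is norm-to-weak* continuous, and $\Psi(s\phi)=s\Psi\phi$. Fix $z\in E_1$ and write $k_y=K(z,y)$.

**Step 1.** We prove that

$$\langle y,\Psi\phi\rangle>0\ \Longrightarrow\ \langle k_y,\phi\rangle>0. \tag{3.5}$$

Let $h=J_1^{-1}\phi$ and assume $\langle y,J_2Ah\rangle>0$. Apply Lemma 2.9 in $E_2$ to the triple $(Az,Ah,y)$ with $\lambda=\beta$ and $r=1$. Denote the resulting constant by $\theta'$ and take $\varepsilon=1/(R\theta')$. For all large $R$ we obtain an admissible $S$ with

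$$Fix(S)=\{A(z-Rh)\},\qquad(I-S)Az=y.$$

In particular, $U_Kz=z-k_y$.

If $k_y=0$, take $T=I$. Then $z-Rh\in\Omega$, while $z$ is a fixed point of $T_\alpha U_KT_\alpha$ outside $\Omega$. This contradicts (3.4), so $k_y\ne0$.

Suppose $\langle k_y,J_1h\rangle<0$. Apply Lemma 2.9 in $E_1$ to $(z,h,-k_y)$ with $\lambda=\xi$ and $r=\|k_y\|$. Use the same large $R$ as for $S$, and choose $\varepsilon$ by

$$1-\alpha\varepsilon=\sqrt{\frac{R\theta}{1+R\theta}}.$$

This is allowed because $\varepsilon\to0^+$ as $R\to\infty$. We obtain an admissible $T$ with $\Omega=\{z-Rh\}$. For $s\in[0,1]$,

$$T_\alpha(z-sk_y)=z-s'k_y,\qquad\text{where } s'+R\theta=(1-\alpha\varepsilon)(s+R\theta).$$

Put $s_1=\sqrt{R\theta(1+R\theta)}-R\theta\in(0,1)$ and $x=z-s_1k_y$. Then

$$T_\alpha x=z,\qquad U_Kz=z-k_y,\qquad T_\alpha(z-k_y)=x.$$

So $x$ is a fixed point of $T_\alpha U_KT_\alpha$. It lies outside $\Omega$ once $R\|h\|>\|k_y\|$, again contradicting (3.4).

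Thus, if the open set $\{\phi:\langle y,\Psi\phi\rangle>0\}$ is nonempty, then $\langle k_y,\cdot\rangle$ is a nonzero linear functional which is nonnegative on it. It is therefore positive there, which proves (3.5). Replacing $\phi$ by $-\phi$ gives the same implication with both inequalities reversed.

**Step 2.** We verify the hypotheses of Lemma 2.5. Let $\phi_3=\phi_1+\phi_2$ and $h_i=J_1^{-1}\phi_i$. Suppose, for a contradiction, that $\Psi\phi_3\notin\operatorname{span}\{\Psi\phi_1,\Psi\phi_2\}$.

If $\Psi\phi_1,\Psi\phi_2$ are linearly independent, then so are all three functionals. Choose $y$ on which they take the values $1,1,-1$. By (3.5), $\langle k_y,\cdot\rangle$ is positive at $\phi_1$ and $\phi_2$ and negative at their sum, which is impossible.

If $\Psi\phi_1,\Psi\phi_2$ are linearly dependent, then injectivity and homogeneity of $J_2$ give $\operatorname{span}\{Ah_1,Ah_2\}=\mathbb Rw$ for some $w$, possibly zero, with $Ah_3\notin\mathbb Rw$. Choose $s$ such that $y=Ah_3-sw$ satisfies $\langle y,J_2w\rangle=0$. Then $y\ne0$, and $y=Ah$ for some $h\in E_1$. By strict convexity,

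$$\langle y,J_2Ah_3\rangle=\langle y,J_2(sw+y)\rangle>\langle y,J_2(sw)\rangle=0,$$

so $\langle k_y,\phi_3\rangle>0$. For $i=1,2$ and $t<0$, we similarly have

$$\langle y,J_2A(h_i+th)\rangle<\langle y,J_2Ah_i\rangle=0.$$

Hence $\langle k_y,J_1(h_i+th)\rangle<0$. Letting $t\to0^-$ gives $\langle k_y,\phi_i\rangle\le0$ for $i=1,2$, contradicting $\langle k_y,\phi_3\rangle>0$.

Finally, $\dim\operatorname{span}\Psi(E_1^*)\ge3$. Otherwise, since $A$ has rank at least three, some $Ah\ne0$ would be annihilated by every value of $\Psi$. But $\langle Ah,\Psi J_1h\rangle=\|Ah\|^2$.

**Step 3.** We construct $A^\sharp$. Lemma 2.5 gives a linear $L:E_1^*\to E_2^*$ with $\mathbb RL\phi=\mathbb R\Psi\phi$ for all $\phi$. For each $y$, the linear functional $\phi\mapsto\langle y,L\phi\rangle$ has the closed kernel $\{\phi:\langle y,\Psi\phi\rangle=0\}$, so it is continuous. By reflexivity, there is a unique $A^\sharp y\in E_1$ with

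$$\langle A^\sharp y,\phi\rangle=\langle y,L\phi\rangle\qquad(\phi\in E_1^*).$$

The operator $A^\sharp$ is linear and has closed graph, so it is bounded.

Outside $\ker L$ we have $L\phi=c(\phi)\Psi\phi$ with $c(\phi)\ne0$. Locally, $c(\phi)=\langle A^\sharp y,\phi\rangle/\langle y,\Psi\phi\rangle$ for a suitable $y$, so $c$ is continuous. Since $\ker L$ has codimension at least three, its complement is connected, and $c$ has constant sign. Replacing $L$ by $-L$ if necessary, we obtain (2.1).

The construction of $A^\sharp$ from $\Psi$ does not involve $z$, while (3.5) holds for every $z$. If $A^\sharp y\ne0$, then $\langle K(z,y),\cdot\rangle$ is positive on the open half-space $\{\phi:\langle A^\sharp y,\phi\rangle>0\}$. Hence $K(z,y)$ is a positive multiple of $A^\sharp y$. ∎

**Corollary 3.6.** *Let $E_1,E_2$ be uniformly convex and 2-uniformly smooth, let $A$ have rank at least three, and fix $\xi,\beta>0$. Call the data admissible if $T$ and $S$ are $\xi$- and $\beta$-strictly pseudo-contractive, $\Omega\ne\emptyset$, and $F,V,\mu,\sigma,\beta_n$ are as in Theorems 3.1 and 3.3. The following are equivalent.*

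*(i) $A$ has a sign adjoint.*

*(ii) There are $\alpha>0$ and $K$ such that, for all admissible data, (3.2) with $U_K$ as its middle factor has a unique solution for small $t$, and this solution converges to a point of $\Omega$.*

*(iii) There are $\alpha>0$ and $K$ such that, for all admissible data and all starting points, (3.3) with $U_K$ as its middle factor converges to a point of $\Omega$.*

*Proof.* If (i) holds, choose $\alpha,\gamma$ as in (H1) and put $K(x,y)=\gamma A^\sharp y$. Theorems 3.1 and 3.3 give (ii) and (iii).

Conversely, let $u\in Fix(T_\alpha U_KT_\alpha)$. Take $F=I$, $V\equiv u$ and $\mu=\sigma=1$. Then $x_t\equiv u$ and $x_n\equiv u$ satisfy the two schemes. Either (ii) or (iii) therefore forces $u\in\Omega$, and Theorem 3.5 applies. ∎

In $L^p$ there is an obstruction that does not depend on any algorithm. Its proof uses the idea of minimal points due to Beauzamy and Maurey [25]. It is related to the work of Davis and Enflo [26] on contractive projections in $\ell_p$.

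**Theorem 3.7.** *Let $1<p<\infty$, $p\ne2$, and let $A:L^p(\nu_1)\to L^p(\nu_2)$ be bounded and linear, of rank at least three. The following are equivalent.*

*(i) $A$ preserves disjointness.*

*(ii) $A$ has a sign adjoint.*

*(iii) Problem (3.1) is solvable for all continuous pseudo-contractive $T,S$ with $\Omega\ne\emptyset$ and all $F,V,\mu,\sigma$ as in Theorem 3.1.*

*(iv) Problem (3.1) is solvable whenever $T=F=I$, $\mu=\sigma=1$, $V$ is constant, and $S$ is nonexpansive with $\Omega\ne\emptyset$.*

*Proof.* Lemma 2.7 gives (i)⇒(ii), Theorem 3.4 gives (ii)⇒(iii), and (iii)⇒(iv) is immediate. Assume (iv).

**Step 1.** We show that if $e_1,e_2,e_3$ are pairwise disjoint and $Ae_1\cdot Ae_2\ne0$, then $Ae_3=0$.

Suppose $Ae_3\neq0$. The function $s\mapsto|s-1|^p+2|s|^p$ has the unique minimizer

$$\lambda_p=\big(1+2^{1/(p-1)}\big)^{-1}.$$

Since $p\ne2$, we have $3\lambda_p\ne1$. Choose $\varepsilon>0$ such that the interval $\Lambda=[1-\varepsilon,1+\varepsilon]$ is disjoint from $3\lambda_p\Lambda$.

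The essential range of the $\mathbb R^3$-valued function $a=(Ae_1,Ae_2,Ae_3)$ contains points $b,b'$ with $b_1b_2\ne0$ and $b_3'\ne0$. Choose $c\in\mathbb R$ such that $b_i-cb_i'\ne0$ for $i=1,2,3$, and put $z_i=e_i/(b_i-cb_i')$.

Let $D,D'$ be the preimages under $a$ of small balls about $b,b'$. These sets have positive finite measure. For $y\in L^p(\nu_2)$, define

$$(\Delta y)(\omega,\omega')=y(\omega)-cy(\omega'),\qquad(\omega,\omega')\in D\times D'.$$

If the balls are small enough, each $\Delta Az_i$ takes its values in $\Lambda$.

Let $\psi(s)=s-P_\Lambda s$, where $P_\Lambda s$ is the point of $\Lambda$ nearest to $s$. The function $\psi$ is nondecreasing, Lipschitzian, and vanishes exactly on $\Lambda$. Since $D,D'$ have finite measure, the formula

$$\langle By,g\rangle=\iint_{D\times D'}\psi(\Delta y)\,[g(\omega)-j(c)g(\omega')]\,d\nu_2\,d\nu_2\qquad(g\in L^q(\nu_2))$$

defines a Lipschitzian mapping $B$ on $L^p(\nu_2)$. For $h=y-y'$,

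$$\langle By-By',j(h)\rangle=\iint_{D\times D'}[\psi(\Delta y)-\psi(\Delta y')]\,[j(h(\omega))-j(ch(\omega'))]\,d\nu_2\,d\nu_2.$$

The second bracket has the sign of $\Delta y-\Delta y'$. Hence the integrand is nonnegative, and it is positive wherever $\psi(\Delta y)\ne\psi(\Delta y')$. So $B$ is accretive. Taking $y'=Az_1$ shows that $By=0$ exactly when $\Delta y\in\Lambda$ almost everywhere.

By Lemma 2.2, $S=(I+B)^{-1}$ is nonexpansive. With $T=I$,

$$\Omega=\{x:\Delta Ax\in\Lambda\text{ almost everywhere}\}.$$

This set contains $z_1,z_2,z_3$. It does not contain $u=\lambda_p(z_1+z_2+z_3)$, because $\Delta Au$ takes values in $3\lambda_p\Lambda$.

Let $x^*$ solve (3.1) for $V\equiv u$. Then

$$\|z_i-x^*\|^2\le\langle z_i-u,J_1(z_i-x^*)\rangle,$$

so $\|z_i-x^*\|\le\|z_i-u\|$ for each $i$. Since the $z_i$ are disjoint, pointwise minimization shows that $u$ is the unique minimizer of $x\mapsto\sum_{i=1}^3\|x-z_i\|^p$. Hence $x^*=u\notin\Omega$, a contradiction.

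**Step 2.** We deduce (i). Suppose $e_1,e_2$ are disjoint and $Ae_1\cdot Ae_2\ne0$. By Step 1, $A$ annihilates every function disjoint from both.

Let $\{D_i\}$ be a finite measurable partition of $\{e_1\ne0\}$. For some $i_0$ we have $A(1_{D_{i_0}}e_1)\cdot Ae_2\ne0$. Step 1 gives $A(1_{D_i}e_1)=0$ for $i\ne i_0$, and therefore $A(1_{D_{i_0}}e_1)=Ae_1$. Thus $A(ge_1)\in\mathbb RAe_1$ for every simple function $g$.

By density, $A$ maps all functions supported in $\{e_1\ne0\}$ into $\mathbb RAe_1$. The same argument applies to $e_2$. The range of $A$ is therefore contained in $\operatorname{span}\{Ae_1,Ae_2\}$, contrary to the rank assumption. ∎

**Remark 3.8.** If $A$ is multiplication by a bounded function $m\ge0$ on $L^p$, then $A^\sharp y=m^{p-1}y$. By contrast, $J_1^{-1}A^*J_2y$ is a positive multiple of $m^{1/(p-1)}y$. The correction in (1.2) thus carries the reciprocal of the required exponent.

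The two converses have different scopes. Theorem 3.5 applies to strictly pseudo-contractive data but concerns schemes of the stated shape. Theorem 3.7 concerns the solvability of (3.1) itself, but the nonexpansive mapping constructed there is not claimed to be strictly pseudo-contractive. Neither classifies operators of rank one or two. The convergence theorems need no rank assumption.

We close by comparing the method with that of [12].

**Example 3.9.** Let $E_1=E_2=\mathbb R^2$ with the $\ell_4$ norm, and put

$$A(a,b)=(a,2b),\qquad S(a,b)=\tfrac{a+b}2(1,1),\qquad T=F=I,\qquad V\equiv u=(0,17).$$

Take $\mu=\sigma=1$ and $l=\frac12$. The linear mapping $S$ is nonexpansive. It is also strictly pseudo-contractive, since for $y=(a,b)\neq0$,

$$\langle y-Sy,J_2y\rangle=\frac{(a-b)^2(a^2+ab+b^2)}{2\|y\|^2}\ge\frac{(a-b)^2}4=\frac1{\sqrt2}\|y-Sy\|^2.$$

Thus these data satisfy the assumptions of [12, Theorems 3.1 and 3.5]. Here $\Omega=\mathbb R(2,1)$. With either orientation of the inequality, (3.1) reduces to $\langle x^*-u,(8,1)\rangle=0$, whose solution in $\Omega$ is $x^*=(2,1)$.

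Every correction in (1.2) is a multiple of $(1,-2^{1/3})$, and so is annihilated by $\ell(a,b)=2^{1/3}a+b$. Consequently, for every $\gamma$, each solution of (1.2) satisfies $\ell(x_t)=\ell(u)=17$. The explicit algorithm of [12], started at $u$, likewise satisfies $\ell(x_n)=17$. Since $\ell(x^*)=1+2^{4/3}$ and $\|\ell\|\le1+2^{1/3}$, all these points are at distance greater than $5$ from $x^*$.

For our method, $A^\sharp(a,b)=(a,8b)$, and $\gamma=\frac1{17}<\|A\|^{-4}$ satisfies (H2). The linear operator $U$ fixes $x^*$ and halves $u-x^*$. With $x_1=u$ and $\beta_n=1/(n+1)$, formulas (3.2) and (3.3) give

$$x_t=x^*+\frac t{1+t}(u-x^*),\qquad x_n=x^*+\frac1n(u-x^*).$$

**Table 1.** Iterates and distances to $x^*=(2,1)$.

| $n$ | $x_n$ from (3.3) | Error of (3.3) | Error of the algorithm of [12] |
|---|---|---|---|
| 1 | $(0,\ 17)$ | $16.0$ | $16.0$ |
| 10 | $(1.8,\ 2.6)$ | $1.60$ | $>5$ |
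| 100 | $(1.98,\ 1.16)$ | $0.160$ | $>5$ |
| 1000 | $(1.998,\ 1.016)$ | $0.0160$ | $>5$ |
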